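# Network Inhibition with Many Sinks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker with a limited budget wishes to damage a network whose owner earns a weighted sum of the flows into k sinks. Phillips posed this problem in 1993. We determine, up to constant factors and assuming the Unique Games Conjecture, how much extra budget an efficient attacker needs.

For every fixed ε > 0, we find in expected polynomial time an attack whose residual value is within 1+ε of the optimum for budget B. It costs O(B) in undirected networks and O(B log k) in directed networks. It costs O(B log log k) in directed networks where only the arcs leaving the source have finite capacity. Under the conjecture, both directed bounds are tight: with a sufficiently small constant fraction of that budget, even an exponential approximation of the value is NP-hard.

The same methods apply to the linear cut problem, also called skew multicut. Unconditionally, its flow–cut gap is Θ(log log k) and it has an O(log log k)-approximation, improving on O(log k). Under the conjecture this ratio is optimal up to a constant factor.

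## 1 INTRODUCTION

Suppose that polluted water can travel from a mine to a reservoir, an irrigation canal and a harbor. A gallon does far more harm in the reservoir than in the harbor. Which channels should be blocked?

Phillips [18] introduced network inhibition for a single sink. In her conclusions she asked how to attack a network when the value of a flow is a linear function of the amounts reaching several sinks, and gave lexicographic flow as an example. With one sink, the attacker chooses a cut. With several weights, the attacker chooses a chain of nested cuts and pays only once for an arc that lies in many of them. In this paper we measure how much harder this sharing makes the problem.

**Problem Statement:** A network has a source $s$ and a set of sinks. Each sink has a *rank* in $\{1,\dots,k\}$, and a unit of flow absorbed at a sink of rank $i$ is worth $w_i$, where $w_1>\dots>w_k>w_{k+1}=0$. Thus $k$ is at most the number of sinks. Each arc $e$ has a capacity $c_e$ and a destruction cost $d_e$. Either may be infinite, except that arcs leaving $s$ have finite capacity. We take $0\cdot\infty=0$.

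An *attack* $\alpha\in[0,1]^E$ costs $\sum_e d_e\alpha_e$ and leaves capacities $(1-\alpha_e)c_e$. Its *value* is the maximum worth of a flow in the damaged network. It is *all/none* if $\alpha\in\{0,1\}^E$. Let opt be the minimum value of an attack of cost at most $B$. A directed network is *supply-limited* if every arc not leaving $s$ has infinite capacity.

Our algorithms return all/none attacks of value at most $(1+\varepsilon)\,\mathrm{opt}$. The table gives the factor by which they may exceed the budget. The lower bounds assume the Unique Games Conjecture (UGC). They apply even if partial attacks and an exponential loss in value are allowed.

| Networks | Sufficient factor | Necessary factor (UGC) |
|---|---|---|
| undirected | $O(\varepsilon^{-5})$ | |
| directed, supply-limited | $O(\varepsilon^{-1}\log\log k)$ | $\Omega(\log\log k)$ |
| directed | $O(\varepsilon^{-4}\log k)$ | $\Omega(\log k)$ |

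Logarithms have base 2, and in asymptotic bounds $k$ stands for $\max(k,4)$.

For one sink, Burch et al. [3] obtain value $(1+\varepsilon)\,\mathrm{opt}$ with budget $(1+1/\varepsilon)B$. Chestnut and Zenklusen extend this approach to a class of problems with $\{0,1\}$ objectives [9]. They also show that meeting the budget exactly is roughly as hard to approximate as densest subgraph, already for one sink [8]. Treating $k$ weights separately costs a factor $O(k)$ in budget, and we know of no better published bound.

Supply-limited inhibition contains the *linear cut* problem. Here we are given terminals $z_1,\dots,z_k$ in a digraph, and must delete a cheapest set of arcs so that $z_i$ cannot reach $z_j$ when $i>j$. Erbacher et al. [11] studied this problem and gave a logarithmic approximation. In the form of skew multicut it is the main subroutine of the fixed-parameter algorithm for directed feedback vertex set [7]. Bérczi et al. [1] found the ratio $\sqrt2$ for three terminals, and Chekuri and Madan [6] related the approximability of such problems to their flow–cut gaps. To our knowledge, neither a ratio $o(\log k)$ nor an unbounded gap was known. We show that the gap is $\Theta(\log\log k)$.

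We borrow several ideas. Our relaxation and the correlated sampling in section 5 are in the style of Kleinberg and Tardos [14]. The halving process in Lemma 3 and the prefix encoding in Lemma 4 adapt constructions used for lower bounds in differential privacy, by Cohen et al. [10] and Bun et al. [2] respectively. Our passage from a gap to hardness follows the methods of [5, 15].

Section 2 describes attacks by labelings and gives a linear relaxation. Section 3 proves the lower bounds. Sections 4 and 5 give the algorithms for directed and undirected networks. Section 6 treats linear cut and lexicographic flow, and section 7 lists open problems.

## 2 STRUCTURE OF OPTIMAL ATTACKS

In this section we replace cuts by labelings and reduce the design of an algorithm to the design of a rounding rule.

A *labeling* is a map $x:V\to\{1,\dots,k+1\}$ with $x(s)=k+1$ and $x(t)\le i$ for every sink $t$ of rank $i$.

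**Lemma 1** *The value of an attack $\alpha$ is the minimum over labelings $x$ of*
$$\sum_{e=(u,v)}(1-\alpha_e)\,c_e\,\bigl(w_{x(v)}-w_{x(u)}\bigr)^+ .$$
*In an undirected network the positive part is replaced by the absolute value.*

*Proof.* By linear programming duality, the value is the minimum of $\sum_e(1-\alpha_e)c_e(\pi(v)-\pi(u))^+$ over potentials with $\pi(s)=0$ and $\pi(t)\ge w_i$ at sinks of rank $i$. We may truncate $\pi$ to $[0,w_1]$. Choose $\theta$ uniformly in $(0,1)$. Round a potential in $(w_{i+1},w_i]$ up to $w_i$ if it is at least $w_{i+1}+\theta(w_i-w_{i+1})$, and down to $w_{i+1}$ otherwise. The rounding is monotone and preserves expectations, so it preserves the expected objective. An undirected edge acts as two opposite arcs. ∎

A *profile* is a nondecreasing function $f:\{1,\dots,k+1\}\to[0,1]$ with $f(k+1)=1$. It is the distribution function of a random label. Let $\mathrm{TV}(f,g)$ be the total variation distance between the corresponding distributions. Put
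$$\Delta_i=w_i-w_{i+1},\qquad \|y\|=\sum_{i\le k}\Delta_i\,|y(i)|.$$

Our linear program has a profile $f_v$ for each node. It also has a profile $g_e$ and a number $r_e\ge0$ for each arc $e=(u,v)$. It requires $f_s(k)=0$, $f_t(i)=1$ for sinks $t$ of rank $i$, and $\sum_e d_er_e\le B$. The remaining constraints and the objective are:

- directed case: $g_e\le f_u+r_e$ pointwise, and minimize $\sum_e c_e\|(f_v-g_e)^+\|$;
- undirected case (edges oriented arbitrarily): $\mathrm{TV}(f_u,g_e)\le r_e$, and minimize $\sum_e c_e\|f_v-g_e\|$.

A term with an infinite coefficient is constrained to vanish.

The optimum $Z$ of this program is at most opt. To see this, take an optimal attack $\alpha$ and its best labeling $x$. Let $f_v$ be the profile concentrated on $x(v)$, and put $r_e=\alpha_e$ and $g_e=\alpha_ef_v+(1-\alpha_e)f_u$. The objective becomes the sum in Lemma 1.

A *rule* $X$ maps profiles to labels so that $f(k)=0$ implies $X(f)=k+1$, and $f(i)=1$ implies $X(f)\le i$. We seek random rules with two properties:

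**(A)** $\Pr[X(g)<X(f)]\le\rho r$ whenever $g\le f+r$ and $r\ge0$.

**(B)** $\mathbb E\,(w_{X(f)}-w_{X(g)})^+\le\kappa\,\|(f-g)^+\|$.

The undirected versions are $\Pr[X(g)\ne X(f)]\le\rho\,\mathrm{TV}(f,g)$ and $\mathbb E\,|w_{X(f)}-w_{X(g)}|\le\kappa\|f-g\|$. From now on, $0<\varepsilon\le1/4$.

**Lemma 2** *Given an efficiently computable random rule satisfying (A) and (B), we can find in expected polynomial time an all/none attack of cost at most $4\rho B/\varepsilon$ and value at most $(1+\varepsilon)\kappa\cdot\mathrm{opt}$.*

*Proof.* Solve the program and draw $X$. Destroy $e=(u,v)$ if $X(g_e)<X(f_u)$, or, in the undirected case, if these labels differ. By (A) the expected cost is at most $\rho B$.

Use the labeling $x(v)=X(f_v)$ in Lemma 1. A surviving arc contributes at most $c_e(w_{X(f_v)}-w_{X(g_e)})^+$, and similarly for an edge. By (B) the expected value is at most $\kappa Z$.

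By Markov's inequality, the value exceeds $(1+\varepsilon)\kappa Z$ with probability at most $1-\varepsilon/2$. The cost exceeds $4\rho B/\varepsilon$ with probability at most $\varepsilon/4$. Repeat until neither happens. ∎

## 3 HARDNESS RESULTS

In this section we prove the following theorem.

**Theorem 1** *Assume the UGC. There is a constant $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to distinguish the following cases for a directed network with $k$ sinks and $m$ arcs.*

- *Some all/none attack of cost at most $B$ has value at most $m$.*
- *Every attack of cost at most $(c\log k)B$ has value greater than $2^m m$.*

*The same holds for supply-limited networks with $c\log\log k$ in place of $c\log k$.*

The proof rests on two combinatorial lemmas. Fix $N\ge2$ and a finite ordered set of labels, and let $\mathcal T$ be the set of nondecreasing $N$-tuples of labels. A *selector* is a map $x$ from $\mathcal T$ to the labels that is monotone in the coordinatewise order and satisfies $x(j,\dots,j)=j$. Hence $a_1\le x(a)\le a_N$. A selector is *causal* if, for every label $o$, the truth of $x(a)<o$ depends only on the list of entries of $a$ that are at most $o$.

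For a nondecreasing $(N+1)$-tuple $D$, write $D^-=(D_1,\dots,D_N)$ and $D^+=(D_2,\dots,D_{N+1})$. These share all but one of their entries. Nevertheless, with enough labels, a selector must often distinguish them.

**Lemma 3** *Let $J=2^{6N+1}$ and use the labels $0,\dots,J$. There is a distribution of $D$ such that $\Pr[x(D^-)<x(D^+)]\ge1/3$ for every causal selector $x$.*

*Proof.* Start with the interval $[0,J)$ and perform $6N$ steps. In each step, let $l$ be the left endpoint of the current interval and toss a fair coin. On heads, emit $l+1$ and move to the left half. On tails, move to the right half. Let $D$ consist of the first $N+1$ emitted numbers, padded with $J$ if necessary. At the start of every step the interval has length at least 4, so $l+1$ is less than its midpoint.

For $0\le i\le N$, put $h_i=x(D_1,\dots,D_i,J,\dots,J)$. Call a step *critical* if the number $i$ of earlier emissions is at most $N$ and $h_i$ is less than the current midpoint. This is determined before the step's coin is tossed.

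The step following the $N$th head is critical, since $h_N\le D_N=l+1$. By Chebyshev's inequality, the first $6N-1$ tosses contain at least $N$ heads with probability at least $1-3/(8N)>2/3$. So with probability at least $1/3$, a critical step exists and the first one has outcome tails. Assume that this happens.

Let that step have midpoint $o$ and $i$ earlier emissions, so $h_i<o$. We have $i\ge1$, because $h_0=J$. The step that emitted $D_i$ was not critical, and its midpoint exceeded $o$. Hence $h_{i-1}>o$. Since the outcome is tails, all entries after $D_i$ exceed $o$.

Now $D^-$ and $(D_1,\dots,D_i,J,\dots,J)$ have the same entries that are at most $o$, so causality gives $x(D^-)<o$. Likewise $D^+$ has the same such entries as $(D_2,\dots,D_i,J,\dots,J)$. By monotonicity, $x$ is at least $h_{i-1}>o$ on the latter tuple. Therefore $x(D^+)\ge o$. ∎

With exponentially more labels, causality can be extracted from monotonicity.

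**Lemma 4** *There are an ordered set of $2^{2^{O(N)}}$ labels and a distribution of $D$ such that $\Pr[x(D^-)<x(D^+)]\ge1/4$ for every selector $x$.*

*Proof.* Let $J$ be as in Lemma 3 and $q=4(J+1)^{N+1}$. The labels are the strings in $\{0,\dots,q\}^J$, in lexicographic order. Choose $z$ uniformly from $\{1,\dots,q\}^J$. Let $P(j)$ be $z_1\cdots z_j$ followed by zeros, so that $P(0)<\dots<P(J)$. We apply $P$ to tuples entrywise.

Given a selector $x$, define a selector on the labels $0,\dots,J$ by
$$y(a)=\max\{j: P(j)\le x(P(a))\}.$$
Then $y(a)<o$ exactly when $x(P(a))<P(o)$. We claim that $y$ is causal with probability at least $3/4$.

Fix $o<J$ and a sorted list $A$ of fewer than $N$ numbers, each at most $o$. Condition on $z_1,\dots,z_o$, which determine $P(A)$ and $P(o)$. For labels $\ell\ge P(o)$, the function $G(\ell)=x(P(A),\ell,\dots,\ell)$ is nondecreasing. If $z_{o+1}=p$, every $P(j)$ with $j>o$ lies between
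$$\mathrm{lo}(p)=z_1\cdots z_o\,p\,0\cdots0\quad\text{and}\quad\mathrm{hi}(p)=z_1\cdots z_o\,p\,q\cdots q .$$
So all completions $a$ of $A$ by entries greater than $o$ agree on whether $y(a)<o$, unless
$$G(\mathrm{lo}(p))<P(o)\le G(\mathrm{hi}(p)).$$
Since $\mathrm{hi}(p)<\mathrm{lo}(p+1)$, this holds for at most one $p$. There are at most $(J+1)^{N+1}$ pairs $(o,A)$, and a union bound proves the claim.

Draw $D_0$ from Lemma 3 independently of $z$, and put $D=P(D_0)$. With probability at least $\frac34\cdot\frac13$ we have $y(D_0^-)<y(D_0^+)$, which implies $x(D^-)<x(D^+)$. ∎

A *unique game* is a loopless multigraph with a permutation $\pi$ of $\{1,\dots,R\}$ on each edge $(u,u')$. An assignment $\ell$ satisfies the edge if $\pi(\ell(u))=\ell(u')$. The UGC [13] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish games where some assignment satisfies a $1-\eta$ fraction of the edges from games where none satisfies more than an $\eta$ fraction.

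We also use the following form of the Kahn–Kalai–Linial theorem [12], [17, section 9.6]. The influence of a variable of a function $\{0,1\}^n\to\{0,1\}$ is the probability that flipping it changes the value. For every $K'$ there is $\tau'>0$, independent of $n$, such that any function with mean in $[1/4,3/4]$ and total influence at most $K'$ has a variable of influence at least $\tau'$.

*Proof of Theorem 1.* Use Lemma 3 for general networks and Lemma 4 for supply-limited ones. Let $N$ be the largest power of two for which the lemma needs at most $k$ labels. Then $N=\Omega(\log k)$ or $N=\Omega(\log\log k)$, respectively. Since we can add isolated sinks, we may assume that the labels are exactly $1,\dots,k$.

Put $K=N|\mathcal T|$. Let $2\tau\le1$ be the constant $\tau'$ for $K'=2K\log N$, and take a unique game with $\eta<\tau^2/(8K^2)$. A *random vertex* means a random endpoint of a random edge.

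*The network.* The nodes are $s$, sinks $t_j$ of rank $j$, and all triples $(u,\xi,a)$, where $u$ is a game vertex, $\xi\in\{1,\dots,N\}^R$ and $a\in\mathcal T$. Let $m$ be the number of arcs defined below, and set $M=2^{m+1}m+2$ and $w_j=M^{-j}$ for $j\le k$.

An arc of *class* $o\le k$ has capacity $M^o$, and an arc of class $k+1$ has infinite capacity. A labeling *violates* an arc $(v,v')$ of class $o$ if $x(v')<\min(x(v),o)$. Before any attack, a violated arc contributes at least $M-1$ to the sum in Lemma 1, and any other arc contributes at most 1.

For each pair $(u,\xi)$, place these indestructible arcs on its copy of $\mathcal T$:

- from $s$ to $(j,\dots,j)$, of class $j$;
- from $(j,\dots,j)$ to $t_j$, of class $k+1$;
- from $a$ to $b$ whenever $a\le b$, of class $k+1$;
- for general networks only, from $a$ to $b$, of class $o$, whenever $a$ and $b$ have the same entries that are at most $o$.

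Without the last family the network is supply-limited. If $x$ violates none of these arcs, then $a\mapsto x(u,\xi,a)$ is a selector, which we call $S_u(\xi)$. It is causal when the last family is present.

A *link* of weight $\omega$ is a pair of opposite arcs of class $k+1$, each with destruction cost $\omega$. A labeling *splits* the link if its ends get different labels. It then violates exactly one of the two arcs. We add a link for each outcome of each experiment below. In all three, $\xi$ is uniform.

1. Choose a random vertex $u$, and $D$ from the lemma. Join $(u,\xi+1,D^-)$ to $(u,\xi,D^+)$, where $\xi+1$ adds one cyclically to every coordinate. The weight is the probability of the outcome.
2. For each $a\in\mathcal T$ and $i\le R$, choose a random vertex $u$ and obtain $\xi'$ by resampling coordinate $i$ of $\xi$. Join $(u,\xi,a)$ to $(u,\xi',a)$. The weight is the probability divided by $K$.
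3. For each $a\in\mathcal T$, choose a random edge $(u,u')$ with permutation $\pi$. Join $(u,\xi\circ\pi,a)$ to $(u',\xi,a)$. The weight is the probability divided by $\tau$.

Set $B=3/N$.

*Nearly satisfiable games.* Given an assignment $\ell$ satisfying a $1-\eta$ fraction of the edges, label $(u,\xi,a)$ by the entry of $a$ in position $\xi_{\ell(u)}$. Label $t_j$ by $j$. No indestructible arc is violated.

A link of type 1 is split only if $\xi_{\ell(u)}=N$. A link of type 2 is split only if $i=\ell(u)$, and a link of type 3 only if its edge is unsatisfied. The split weight is therefore at most
$$\frac1N+\frac{|\mathcal T|}{K}+\frac{|\mathcal T|\eta}{\tau}\le B.$$
Destroying the violated arcs leaves value at most $m$.

*Games of value at most $\eta$.* We show that every labeling that violates no indestructible arc splits links of weight more than $1/128$. Suppose otherwise.

Whenever $S_u(\xi)=S_u(\xi+1)$, the lemma shows that at least a quarter of the type 1 weight belonging to $(u,\xi)$ is split. So this equality has probability at most $1/32$ over $u$ and $\xi$. For all but a $1/16$ fraction of vertices $u$, it has probability at most $1/2$ over $\xi$. For such $u$, no value of $S_u$ has probability more than $3/4$.

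Let $I_i(u)$ be the probability that resampling coordinate $i$ changes $S_u(\xi)$. The links of type 2 give $\mathbb E_u\sum_iI_i(u)\le K/128$. Call $u$ *good* if $\sum_iI_i(u)\le K$ and no value of $S_u$ has probability more than $3/4$. A random vertex is good with probability at least $7/8$.

For good $u$, group the values of $S_u$ into two classes, each of probability at least $1/4$. This gives a Boolean function of the $R\log N$ bits of $\xi$. A bit of coordinate $i$ has influence at most $2I_i(u)$, as we see by comparing the two inputs with a common resampling of that coordinate. The total influence is thus at most $K'$. By the Kahn–Kalai–Linial theorem, $I_i(u)\ge\tau$ for some $i$.

By the links of type 3, all but a $1/32$ fraction of the edges satisfy
$$\Pr_\xi[S_u(\xi\circ\pi)\ne S_{u'}(\xi)]\le\tau/4 .$$
On those edges $I_{\pi(i)}(u')\ge I_i(u)-\tau/2$ for every $i$. At least half of all edges have both this property and two good endpoints. Assign each good vertex an independent random element of $\{i:I_i(u)\ge\tau/2\}$, a nonempty set of size at most $2K/\tau$. In expectation this satisfies a fraction at least $\tau^2/(8K^2)>\eta$ of the edges, a contradiction.

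Finally, consider an attack of value at most $2^mm<(M-1)/2$, and its best labeling. Every violated arc has $\alpha_e>1/2$. The attack therefore costs more than $1/256=(N/768)B$. ∎

## 4 ALGORITHMS FOR DIRECTED NETWORKS

In this section we construct rules that match the two lower bounds. The obvious rule returns the first $i$ for which $f(i)$ reaches a random threshold. It can have $\rho$ as large as $k$, because its output can change $k$ times as the threshold moves. We perturb the thresholds so that only a few outputs are possible for any one profile.

Let $\nu(i)$ be the exponent of the largest power of two dividing $i$. A *record* of a sequence is an index whose term strictly exceeds all earlier terms.

**Lemma 5** *If $0\le F_1\le\dots\le F_n\le1$ and $\delta>0$, the sequence $F_i+\delta\nu(i)$ has at most $1+2/\delta+\log n$ records.*

*Proof.* The quantity $\Phi(i)=2F_i/\delta+\nu(i)$ lies in $[0,2/\delta+\log n]$. We show that $\Phi(j)\ge\Phi(i)+1$ for records $i<j$.

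This is clear if $\nu(j)>\nu(i)$. If $\nu(j)<\nu(i)$, it follows from $F_j-F_i>\delta(\nu(i)-\nu(j))$. If $\nu(j)=\nu(i)$, some index between $i$ and $j$ has a larger value of $\nu$. Since $j$ is a record, we get $F_j-F_i>\delta$. ∎

For the next theorem and for section 5, we first separate the weights. Scan them in decreasing order. Raise a weight to the last retained weight if it is within a factor $1+\varepsilon$ of it, and retain it otherwise. Merge ranks of equal weight. This increases the value of any attack by a factor of at most $1+\varepsilon$, and afterward $w_i\le2\Delta_i/\varepsilon$.

To form *random blocks of width $H$*, choose a uniform residue modulo $H$ and cut the sequence $1,\dots,k+1$ after each index with that residue. Number the blocks from 1, and let $j_\beta$ be the last index of block $\beta$. Each $j\le k$ ends a block with probability $1/H$. Hence, for $y\ge0$,
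$$\mathbb E\sum_\beta w_{j_\beta}\,y(j_\beta)\le\frac{2}{\varepsilon H}\,\|y\|.\tag{1}$$

**Theorem 2** *In a directed network we can find, in expected polynomial time, an all/none attack of cost $O(\varepsilon^{-4}\log k)B$ and value at most $(1+\varepsilon)\,\mathrm{opt}$.*

*Proof.* Take random blocks of width $H=\lceil\varepsilon^{-2}\rceil$, and put $\delta=\varepsilon/\log(k+1)$. Give each index $i$ in block $\beta$ the offset $o_i=\delta\nu(\beta)\le\varepsilon$. Choose $\theta$ uniformly in $(\varepsilon,1]$, and define the rule
$$X(f)=\min\{i:f(i)+o_i\ge\theta\}.$$

For (A), suppose that $g\le f+r$ and $i=X(g)<X(f)$. Then $\theta\in(\mu,\mu+r]$, where $\mu=\max_{j\le i}(f(j)+o_j)$ is a record value of the sequence $f(j)+o_j$. This sequence is nondecreasing within each block. So a block $\beta$ containing one of its records is a record of the sequence $f(j_\beta)+\delta\nu(\beta)$. By Lemma 5 there are $O(H/\delta)$ possible values of $\mu$. Thus $\rho=O(\varepsilon^{-3}\log k)$.

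For (B), put $y=(f-g)^+$ and observe that
$$(w_{X(f)}-w_{X(g)})^+=\sum_{i\le k}\Delta_i\,\mathbf 1[X(f)\le i<X(g)].$$
The maximum of $f(j)+o_j$ over $j\le i$ is attained at $i$ or at the end of an earlier block. For fixed blocks it follows that
$$\Pr[X(f)\le i<X(g)]\le\frac1{1-\varepsilon}\Bigl(y(i)+\sum_{\beta:\,j_\beta<i}y(j_\beta)\Bigr).$$
Multiply by $\Delta_i$ and sum, using $\sum_{i>j}\Delta_i\le w_j$. By (1) we may take $\kappa=(1+2\varepsilon)/(1-\varepsilon)$. Apply Lemma 2 and rescale $\varepsilon$. ∎

This rule decides whether $X(f)\le i$ from $f(1),\dots,f(i)$ alone, much as a causal selector does. In a supply-limited network we can afford a rule that looks ahead, and this reduces the loss exponentially.

**Lemma 6** *There is an efficiently computable random rule $Y$ that satisfies (A) with $\rho=O(\log\log k)$, and for which $f(i)=0$ implies $Y(f)>i$.*

*Proof.* Build a balanced binary search tree on the keys $1,\dots,k$, with at most $J=\lceil\log(k+1)\rceil$ nodes on each path from the root. Let $a(o)$ be one plus the number of right turns on the path from the root to node $o$. Define $b(o)$ in the same way for left turns. Put $L=\max(1,\log J)$ and $\delta=1/(4L)$.

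For a real number $\theta$, search from the root as follows. At node $o$:

- go right if $f(o)+\delta\nu(a(o))<\theta$;
- go left if $f(o)-\delta\nu(b(o))>\theta+1/4$;
- otherwise stop and return $o$.

If the search falls off the tree between keys $j-1$ and $j$, return $j$; here $1\le j\le k+1$. Call the result $Y_\theta(f)$. The rule $Y$ uses $\theta$ uniform in $(1/4,1/2)$.

All offsets are at most $1/4$. If $f(i)=0$, the search goes right at every node $o\le i$ that it visits, so $Y(f)>i$. If $f(i)=1$, it goes left at every node $o\ge i$ that it visits, so $Y(f)\le i$.

The search makes sense for any real-valued $f$. Increasing $f$ cannot increase the output, as we see by considering the first node where two searches differ. Also $Y_\theta(f+r)=Y_{\theta-r}(f)$. In particular, $Y_\theta(f)$ is nondecreasing in $\theta$.

Fix a profile $f$, and let $\theta$ range over an interval of length $1/4$. No node sends one of these searches left and another right, since that would require $\theta+1/4<f(o)<\theta'$. So all the searches follow prefixes of the longest one.

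Let $p_1<p_2<\cdots$ be the nodes where the longest search turns right. Then $a(p_i)=i$, and $f(p_i)$ is nondecreasing in $i$. A search that stops at $p_i$ has gone right at each earlier $p_j$. Hence $i$ is a record of the sequence $f(p_j)+\delta\nu(j)$, and Lemma 5 allows at most $10L$ such indices. The same argument applies to the left turns $q_1>q_2>\cdots$, with the sequence $1-f(q_j)+\delta\nu(j)$. Altogether there are at most $21L$ outputs.

Thus $\theta\mapsto Y_\theta(f)$ has at most $42L$ jumps in $[0,1/2]$. If $g\le f+r$ with $r\le1/4$, the event $Y_\theta(g)<Y_\theta(f)$ requires a jump in $[\theta-r,\theta]$. Its probability is at most $168Lr$. For $r>1/4$ this bound is trivial. ∎

**Theorem 3** *In a supply-limited network we can find, in deterministic polynomial time, an all/none attack of cost $O(\varepsilon^{-1}\log\log k)B$ and value at most $(1+\varepsilon)\,\mathrm{opt}$.*

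*Proof.* Solve the linear program. Put $\tilde f_v=(1-(1-f_v)/\varepsilon)^+$ and $x(v)=Y(\tilde f_v)$. Destroy an arc leaving $s$ if $r_e\ge\varepsilon$. Destroy any other arc $e=(u,v)$ if $x(v)<x(u)$.

Arcs of the second kind have infinite capacity, so $f_v\le g_e\le f_u+r_e$ and $\tilde f_v\le\tilde f_u+r_e/\varepsilon$. By Lemma 6, the expected total cost is $O(\varepsilon^{-1}\log\log k)B$.

Only surviving arcs $e=(s,v)$ contribute to the sum in Lemma 1. For $x(v)\le i\le k$ we have $\tilde f_v(i)>0$, so $f_v(i)>1-\varepsilon$, whereas $g_e(i)\le r_e<\varepsilon$. Therefore
$$w_{x(v)}=\sum_{i=x(v)}^k\Delta_i\le\frac{\|(f_v-g_e)^+\|}{1-2\varepsilon}.$$
The value is at most $Z/(1-2\varepsilon)$ for every $\theta$. The outcome depends only on the position of $\theta$ among $O(k|V|)$ known numbers. Try every position, keep the cheapest attack, and rescale $\varepsilon$. ∎

## 5 AN ALGORITHM FOR UNDIRECTED NETWORKS

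In this section we remove the dependence on $k$ for undirected networks. Since (A) now refers to total variation distance, we can stop at a block with a probability determined by its mass.

**Theorem 4** *In an undirected network we can find, in expected polynomial time, an all/none attack of cost $O(\varepsilon^{-5})B$ and value at most $(1+\varepsilon)\,\mathrm{opt}$.*

*Proof.* Separate the weights, and take random blocks of width $H=\lceil\varepsilon^{-3}\rceil$. Choose $\theta$ uniformly in $(\varepsilon,1]$, and independent numbers $U_\beta$ uniformly in $(0,1)$. Their bits are sampled as needed. For a profile $f$, put
$$F_0=0,\qquad F_\beta=f(j_\beta),\qquad R_\beta=\min\{1,(\theta-F_\beta)^+/\varepsilon\},\qquad q_\beta=R_{\beta-1}-R_\beta .$$
The $q_\beta$ are nonnegative and sum to 1. Block $\beta$ *fires* if $R_\beta^2\le U_\beta R_{\beta-1}^2$. Given $\theta$ and the blocks, the probability that none of the first $\beta$ blocks fires is $R_\beta^2$.

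Let $T(f)$ be the last index of the first block that fires, and let $Q(f)=\min\{i:f(i)\ge\theta\}$. Our rule is $X(f)=\min(Q(f),T(f))$. The block containing $Q(f)$ always fires, so $X(f)$ lies in the first block that fires.

Use primes for the quantities belonging to a second profile $g$. Given $\theta$ and the blocks, let $P_\beta$ be the probability that no block before $\beta$ fires for either profile and $\beta$ fires for exactly one. Write $A=R_{\beta-1}$ and $A'=R'_{\beta-1}$. If either is zero, then $P_\beta=0$. Otherwise,
$$P_\beta\le2\min(A,A')^2\left|\frac{q_\beta}{A}-\frac{q'_\beta}{A'}\right|\le2|q_\beta-q'_\beta|+2(q_\beta+q'_\beta)|A-A'|.\tag{2}$$
The first inequality uses $|a^2-b^2|\le2|a-b|$ on $[0,1]$. For the second, when $A\le A'$, write the difference as $(q_\beta-q'_\beta)/A+q'_\beta(A'-A)/(AA')$. The other case is symmetric.

For (A), let $r=\mathrm{TV}(f,g)$. Then $|f-g|\le r$, so $|R_\beta-R'_\beta|\le r/\varepsilon$. Notice that $\varepsilon q_\beta$ is the length of the overlap of $[F_{\beta-1},F_\beta]$ with the band $[\theta-\varepsilon,\theta]$. Move linearly from $f$ to $g$ in unit time. The intervals inside the band change length at a total rate of at most $2r$. The intervals crossing its two ends contribute at most $r$ for each end. Hence $\sum_\beta|q_\beta-q'_\beta|\le4r/\varepsilon$, and (2) gives $\sum_\beta P_\beta\le12r/\varepsilon$.

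It remains to consider the case where the same block $\beta$ fires first for both profiles but the outputs differ. Then for some $i$ in that block, either $g(i)<\theta\le f(i)$ or the reverse holds. For fixed $i$, the first event has probability at most $2r$. Given such a $\theta$, the probability that no earlier block fires for $f$ is $R_{\beta-1}^2\le(F_\beta-F_{\beta-1})/\varepsilon$. Summing over $i$ and both events gives at most $4Hr/\varepsilon$. Thus $\rho=O(\varepsilon^{-4})$.

For (B), put $y=|f-g|$. Since $w_X=\max(w_Q,w_T)$,
$$|w_{X(f)}-w_{X(g)}|\le|w_{Q(f)}-w_{Q(g)}|+|w_{T(f)}-w_{T(g)}|.$$
The first term has expectation at most $\|y\|/(1-\varepsilon)$. The second has conditional expectation at most $\sum_\beta P_\beta w_{j_\beta}$. With $y(j_0)=0$, inequality (2) gives
$$P_\beta\le\bigl(2y(j_\beta)+6y(j_{\beta-1})\bigr)/\varepsilon .$$
As the weights decrease, the sum is at most $(8/\varepsilon)\sum_\beta w_{j_\beta}y(j_\beta)$. By (1) its expectation is at most $16\varepsilon\|y\|$. So $\kappa=1+O(\varepsilon)$. Apply Lemma 2 and rescale $\varepsilon$. ∎

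## 6 EXTENSIONS

In this section we apply our results to linear cut and to lexicographic flow.

A *fractional linear cut* gives the arcs lengths $r_e\ge0$ such that the distance from $z_i$ to $z_j$ is at least 1 whenever $i>j$. Its cost is $\sum_e d_er_e$. By duality, the minimum cost equals the maximum multicommodity flow between these pairs with capacities $d_e$. The *flow–cut gap* is the worst ratio between the integral and fractional optima.

**Theorem 5** *The flow–cut gap of linear cut with $k$ terminals is $\Theta(\log\log k)$, and the problem has a deterministic polynomial-time $O(\log\log k)$-approximation. Assuming the UGC, there is a constant $c'>0$ such that approximation within $c'\log\log k$ is NP-hard for every sufficiently large fixed $k$.*

*Proof.* Given a fractional cut, let $f_v(i)$ be the smaller of 1 and the distance from $\{z_j:j>i\}$ to $v$. These are profiles, and $f_v\le f_u+r_e$ on every arc $e=(u,v)$. The profile of $z_j$ is concentrated on $j$, so Lemma 6 gives $Y(f_{z_j})=j$. Delete the arcs with $Y(f_v)<Y(f_u)$. Labels never decrease along a remaining path, so this is a linear cut. Its expected cost is $O(\log\log k)$ times the fractional cost. We derandomize as in Theorem 3.

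For the lower bound on the gap, take $N=\Omega(\log\log k)$ and the distribution of Lemma 4. The nodes are the tuples in $\mathcal T$, and $z_j=(j,\dots,j)$. Add an arc of prohibitive cost from $a$ to $b$ whenever $a\le b$. For each $D$, add an arc from $D^+$ to $D^-$ whose cost is the probability of $D$.

Along a path from $z_i$ to $z_j$ with $i>j$, the number of entries below $i$ grows from 0 to $N$. Arcs of the first kind do not increase this number, and arcs of the second kind increase it by at most one. Giving the latter length $1/N$ yields a fractional cut of cost $1/N$.

Now take a linear cut that uses no prohibitive arc, and label each node by the largest $j$ for which $z_j$ still reaches it. This labeling is a selector, and every arc along which it decreases has been deleted. By Lemma 4 the cut costs at least $1/4$.

For hardness, take the supply-limited network of Theorem 1. Delete $s$ and the sinks, and merge all nodes $(u,\xi,(j,\dots,j))$ into a terminal $z_j$. For a nearly satisfiable game, the labeling constructed there gives a linear cut of cost at most $3/N$. Conversely, a linear cut of cost at most $1/128$ gives a labeling by reachability, as above. It violates no indestructible arc and splits links of weight at most $1/128$. This is impossible when the game has value at most $\eta$. ∎

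Now list the sinks $t_1,\dots,t_k$ in order of priority. Let $\lambda_i(\alpha)$ be the maximum total flow into $t_1,\dots,t_i$ after attack $\alpha$. A lexicographically maximum flow attains all these amounts simultaneously [16]. Hence for any $a\ge0$, the value of $\alpha$ under the weights $w_i=a_i+\dots+a_k$ is $\sum_ia_i\lambda_i(\alpha)$. Here equal weights share a rank, and sinks of weight zero become ordinary nodes. The metarounding argument of Carr and Vempala [4] lets us control all the $\lambda_i$ at once, in expectation.

**Theorem 6** *Suppose that we are given targets $C_1,\dots,C_k$, and some attack of cost at most $B$ has $\lambda_i\le C_i$ for all $i$. In expected polynomial time we can construct a distribution over all/none attacks with $\mathbb E\,\lambda_i\le(1+\varepsilon)C_i$ for every $i$. Every attack in its support obeys the cost bound of Theorem 2, 3 or 4, according to the type of network.*

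*Proof.* Consider the system in $a\ge0$ with the constraint
$$\sum_ia_i\bigl(\lambda_i(\alpha)-(1+\varepsilon)C_i\bigr)\ge1$$
for every all/none attack $\alpha$ obeying the cost bound. For any $a\ge0$ we have $\mathrm{opt}\le\sum_ia_iC_i$, so the relevant theorem finds a violated constraint. The ellipsoid method therefore produces polynomially many attacks whose constraints are already infeasible. By Farkas' lemma, some distribution over these attacks has the required expectations, and we find it by linear programming. ∎

## 7 CONCLUSIONS

In this section we list some questions that remain open.

All our inhibition algorithms exceed the budget. By Theorem 1 this is unavoidable in directed networks, assuming the UGC and that NP-hard problems have no efficient randomized algorithms. Our hard instances are not planar, however. Phillips meets the budget exactly in planar networks with one sink, and we do not know how far her result extends to weighted sinks.

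We have not optimized the dependence on $\varepsilon$. Theorem 6 bounds the lexicographic flow only in expectation, and it would be useful to know how well a single attack can meet all $k$ targets. Finally, Theorem 5 gives only the order of growth of the linear cut gap, and leaves the leading constant open.
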